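# A Short Proof, with a Necessary Correction, of the Robustness of Reinforcement Learning to Clock Offsets

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Fotiadis, Kanellopoulos, Vamvoudakis and Hugues stated that off-policy least-squares policy iteration comes epsilon-close to the optimal controller when the actor-critic networks are large and the sensor-actuator clock offset is small. We derive this conclusion from one least-squares inequality and one induction. The setting is theirs: bounded and persistently exciting data, a Lipschitz input, and convergence of exact policy iteration. The proof does not use the value function or the admissibility of any learned policy. Our statement differs from the original in one respect: the approximation error and the offset must be small relative to a condition number, which the original argument treats as a constant. Two scalar examples show that the statement is false without such a correction.

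## I. Introduction

The sensors and actuators of a cyber-physical system often keep separate clocks. A reinforcement learning (RL) algorithm that merges their records will then pair each state with an input applied at a slightly different time. Theorem 1 of [1] asserts that off-policy policy iteration (PI) tolerates small errors of this kind. The purpose of this note is to give a short and complete proof of that guarantee, in a form in which it is true.

*Related Work:* Exact PI for nonlinear systems is classical [2]–[4], and the regularity that it presupposes is examined in [5], [6]. The off-policy least-squares scheme is due to Jiang and Jiang [7], [8]. Clock offsets were added to it in [1]. A sequel [9], whose text we have not consulted, treats games and quantization. For linear-quadratic problems, robustness of PI to perturbed evaluations is studied in [10], [11].

The closest earlier proof is in the appendix of [8]. It has three stages:

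1. It introduces the true value function $\tilde V_i$ of the $i$-th learned policy.
2. It compares the least-squares solution with $\tilde V_i$.
3. It compares $\tilde V_i$ with the exact iterate $V_i$, by passing to the limit in infinite-horizon integrals and invoking excitation a second time.

The paper [1] sketches the first two stages in the presence of offsets and omits the rest. This route presupposes that every learned policy has a finite and smooth value function.

*Contributions:* First, we remove the first and third stages. The exact iterate almost solves the regression that the learner actually faces, so the two can be compared directly. This is the familiar consistency-and-stability pattern of numerical analysis. Second, the argument gives an explicit condition on the offset and the approximation error (Theorem 1), involving a condition number $\kappa$. If $\kappa$ is treated as a constant, as in [1], the result is exactly [1, Theorem 1]. Third, we show that the printed statement, read literally with no restriction on $\kappa$, is false (Proposition 1). We therefore prove the corrected statement and not the literal one.

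*Notation:* We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. For a pair $p=(v,a)$ of functions $v:\Omega\to\mathbb R$ and $a:\Omega\to\mathbb R^m$, we set
$$\|p\|_\Omega=\sup_{x\in\Omega}\max\{|v(x)|,\|a(x)\|\}.$$

## II. Problem Formulation and Preliminaries

### A. Sensor-Actuator Clock Mismatches

The plant is
$$\dot x(t)=f(x(t))+g(x(t))u(t),\qquad t\ge t_0, \tag{1}$$
with $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^m$, unknown continuous $f$ and $g$, and $f(0)=0$. Data are recorded on windows $[t_k,t_k+T]$, $k=0,\dots,K$, where $K\ge1$. The learner sees $x(t)$, but in place of $u(t)$ it receives
$$\bar u(t)=u(t-\delta(t)). \tag{2}$$
The offset $\delta$ is measurable with $|\delta(t)|\le\bar\delta$, and we set $u(t)=u(t_0)$ for $t<t_0$.

Throughout, $\Omega$ is a compact set containing the origin, and the data are bounded: $x(t)\in\Omega$ and $\|u(t)\|\le U$ on every window. These conditions are implicit in [1], where they are needed to bound the approximation residual.

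### B. Optimal Control and Policy Iteration

The cost of a feedback $\mu$ is $\int_{t_0}^\infty\big(Q(x)+r(\mu(x))\big)\,\mathrm dt$. Here $Q$ is positive definite and $r(b)=b^{\mathrm T}Rb$, with $R$ symmetric positive definite. The set $\Psi(\Omega)$ of admissible policies consists of the continuous feedbacks that vanish at the origin and asymptotically stabilize (1) from $\Omega$ at finite cost. Let $V^\star$ and $\mu^\star$ be the optimal value function and policy.

Starting from $\mu_0\in\Psi(\Omega)$, exact PI generates $C^1$ functions $V_i$, with $V_i(0)=0$, and policies $\mu_{i+1}$ through
$$\nabla V_i^{\mathrm T}(f+g\mu_i)+Q+r(\mu_i)=0,\qquad \mu_{i+1}=-\tfrac12R^{-1}g^{\mathrm T}\nabla V_i. \tag{3}$$
We write $p_i=(V_i,\mu_{i+1})$. The classical convergence theorem ([2]–[4]; see also [8, Theorem 2.1]) states that, when the $V_i$ and $V^\star$ are $C^1$,
$$V_i(x)\to V^\star(x)\quad\text{and}\quad\mu_i(x)\to\mu^\star(x)\qquad\text{for every }x\in\Omega. \tag{4}$$
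Its classical proofs take some regularity for granted [5], [6]. Like [1], we take (3)–(4) as given, and we list (4) among our hypotheses. It involves no data, networks or clocks, and it is the only outside result used to prove Theorem 1.

### C. Learning-based PI

Let $\ell(a,b,w)=r(b)+2a^{\mathrm T}R(w-b)$. For a pair $p=(v,a)$, a policy $\mu$ and an input record $w$, define the residual
$$E_k(p;\mu,w)=v(x(t_k+T))-v(x(t_k))+\int_{t_k}^{t_k+T}\Big(Q(x)+\ell\big(a(x),\mu(x),w\big)\Big)\mathrm dt. \tag{5}$$
Along (1), the equations (3) give
$$\dot V_i=\nabla V_i^{\mathrm T}(f+g\mu_i)+\nabla V_i^{\mathrm T}g\,(u-\mu_i)=-Q-\ell(\mu_{i+1},\mu_i,u).$$
Integration over a window yields the off-policy identity of [7]:
$$E_k(p_i;\mu_i,u)=0\qquad\text{for all }i,k. \tag{6}$$

## III. Main Results

### A. Learning Scheme

Let $\phi^v:\Omega\to\mathbb R^{N_v}$ and $\phi^u:\Omega\to\mathbb R^{N_u}$ be continuous basis functions vanishing at the origin. A vector $W$ that stacks the entries of $w^v\in\mathbb R^{N_v}$ and $w^u\in\mathbb R^{N_u\times m}$ defines the critic-actor pair
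$$p_W=\big((w^v)^{\mathrm T}\phi^v,\ (w^u)^{\mathrm T}\phi^u\big).$$

The algorithm of [1] starts from $\hat\mu_0=\mu_0$. Given $\hat\mu_i$, the residual computed from the mismatched data is affine in $W$:
$$E_k(p_W;\hat\mu_i,\bar u)=\Psi_{i,k}W+\Phi_{i,k}. \tag{7}$$
This defines the row vectors $\Psi_{i,k}$ and the scalars $\Phi_{i,k}$, which we stack over $k$ into $\Psi_i$ and $\Phi_i$. The update is the least-squares solution
$$\hat W_i=-(\Psi_i^{\mathrm T}\Psi_i)^{-1}\Psi_i^{\mathrm T}\Phi_i,\qquad \hat p_i=(\hat V_i,\hat\mu_{i+1})=p_{\hat W_i}. \tag{8}$$
The two assumptions are those of [1].

**Assumption 1.** For some $\xi>0$ and $K_0$, we have $\frac1K\Psi_i^{\mathrm T}\Psi_i>\xi I$ at every iteration whenever $K\ge K_0$. The algorithm is run with such a $K$. □

**Assumption 2.** The input $u$ is Lipschitz in time, with constant $L>0$. □

The conditioning and the accuracy of the networks are measured by
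$$\kappa=\max\big\{1,\ \beta\sqrt{2/\xi}\big\},\qquad \eta_i=\max_{0\le j\le i}\ \min_W\|p_W-p_j\|_\Omega, \tag{9}$$
where $\beta=\sup_{x\in\Omega}\max\{\|\phi^v(x)\|,\|\phi^u(x)\|\}$. The Weierstrass property assumed in [1] says that $\eta_i\to0$ as $N_v,N_u\to\infty$, for each $i$.

### B. Convergence Properties

We begin with the standard stability estimate for least squares. Versions of it appear in [1], [8] and, for uniform approximation, in [12].

**Lemma 1.** *Under Assumption 1, for every $i$ and every $W$,*
$$\|\hat p_i-p_W\|_\Omega\le\kappa\max_k|E_k(p_W;\hat\mu_i,\bar u)|.$$

*Proof.* Let $E=\Psi_iW+\Phi_i$ be the vector of the $K+1$ residuals. By (8),
$$\Psi_i(W-\hat W_i)=\Psi_i(\Psi_i^{\mathrm T}\Psi_i)^{-1}\Psi_i^{\mathrm T}E,$$
which is an orthogonal projection of $E$. Hence
$$K\xi\|W-\hat W_i\|^2\le\|E\|^2\le2K\max_kE_k^2.$$
Finally, $\|\hat p_i-p_W\|_\Omega\le\beta\|\hat W_i-W\|$ by the Cauchy–Schwarz inequality. ■

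**Theorem 1.** *In the setting of Section II, let $\mu_0\in\Psi(\Omega)$, and let (4) and Assumptions 1–2 hold. For all $\epsilon>0$ and $x\in\Omega$ there exist an integer $i^\star\ge1$ and a constant $c>0$, independent of the networks, of $K$ and of the offset, such that*
$$\kappa^{i^\star+1}\big(\eta_{i^\star}+L\bar\delta\big)\le c \tag{10}$$
*implies*
$$|\hat V_{i^\star}(x)-V^\star(x)|\le\epsilon,\qquad\|\hat\mu_{i^\star+1}(x)-\mu^\star(x)\|\le\epsilon. \tag{11}$$
*If (4) holds uniformly on $\Omega$, then $i^\star$ and $c$ can be chosen independently of $x$.*

*Proof.* We may assume $\epsilon\le1$. By (4), choose $i^\star\ge1$ so that $V_{i^\star}(x)$ and $\mu_{i^\star+1}(x)$ are within $\epsilon/2$ of $V^\star(x)$ and $\mu^\star(x)$. This is the only choice that involves $x$.

Let $M\ge U$ bound $\|\mu_0\|,\dots,\|\mu_{i^\star+1}\|$ on $\Omega$. While its three arguments have norm at most $M+1$, the polynomial $\ell$ is Lipschitz in each of them with constant $\lambda=4\|R\|(M+1)$. Set
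$$C=3+3T\lambda,\qquad c=\tfrac{\epsilon}{2}\,C^{-(i^\star+1)},\qquad s_i=(C\kappa)^i\big(\eta_{i^\star}+L\bar\delta\big).$$
Condition (10) gives $s_0\le s_1\le\dots\le s_{i^\star+1}\le\epsilon/2$. We prove by induction that
$$\|\hat p_i-p_i\|_\Omega\le s_{i+1},\qquad 0\le i\le i^\star. \tag{12}$$

At step $i$, let $p_W$ be a best approximation of $p_i$. Then
$$\|p_W-p_i\|_\Omega\le s_i,\qquad \sup_\Omega\|\hat\mu_i-\mu_i\|\le s_i,\qquad \sup_t\|\bar u(t)-u(t)\|\le s_i.$$
The first bound follows from (9). The second follows from the previous step, or from $\hat\mu_0=\mu_0$ if $i=0$. The third follows from Assumption 2.

Now compare $E_k(p_W;\hat\mu_i,\bar u)$ with $E_k(p_i;\mu_i,u)$, which is zero by (6). In (5), the two endpoint values and the three arguments of $\ell$ each change by at most $s_i\le1$. Therefore
$$|E_k(p_W;\hat\mu_i,\bar u)|\le(2+3T\lambda)s_i.$$
Lemma 1 then gives
$$\|\hat p_i-p_i\|_\Omega\le\kappa(2+3T\lambda)s_i+s_i\le C\kappa s_i=s_{i+1}.$$
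This proves (12). Its case $i=i^\star$ and the choice of $i^\star$ give (11). ■

The version with thresholds on the network sizes follows at once.

**Corollary 1.** *Let the hypotheses of Theorem 1 hold along a family of networks, with $T$, $U$, $L$ fixed and with $\xi$ depending only on the network. Suppose that, for each $i$,*
$$\kappa^{i+1}\eta_i\to0\quad\text{as }N_v,N_u\to\infty. \tag{13}$$
*Then, for all $\epsilon>0$ and $x\in\Omega$, there exist $N_v^{\star\star},N_u^{\star\star},i^\star,\delta^{\star\star}>0$ such that (11) holds whenever $N_v\ge N_v^{\star\star}$, $N_u\ge N_u^{\star\star}$ and $|\delta(t)|\le\delta^{\star\star}\kappa^{-(i^\star+1)}$ for all $t$.*

*Proof.* Take $\delta^{\star\star}=c/(2L)$, and take size thresholds beyond which $\kappa^{i^\star+1}\eta_{i^\star}\le c/2$. ■

*Remark 1 (relation to the original statement).* The proof of [1, Lemma 1] passes from small residuals to small weight errors, and then to small function errors, without tracking $\xi$ or $\beta$. It thus treats $\kappa$ as a constant. Under that convention, (13) is the Weierstrass property and the power of $\kappa$ is absorbed into $\delta^{\star\star}$, so Corollary 1 becomes [1, Theorem 1].

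The convention can hold only for networks of bounded size. Indeed, the trace of the critic block in Assumption 1 gives $\xi N_v<8\beta^2$, so $\kappa^2>N_v/4$. Condition (13), in contrast, allows $\kappa$ to grow. It holds for linear-quadratic problems with linear $\mu_0$ and polynomial bases, where eventually $\eta_i=0$. By Jackson's theorem, it also holds for polynomial bases of a common degree if the exact iterates are $C^\infty$ near $\Omega$ and $\kappa$ grows polynomially in the degree. □

*Remark 2 (the role of (4)).* The induction works with any integer in place of $i^\star$. Under (13) and with $\delta\equiv0$, it shows that $\hat p_i\to p_i$ for each fixed $i$. The conclusion of Corollary 1 therefore forces some exact iterate to be $\epsilon$-optimal at $x$. The existence of such iterates is all that we used from (4), so it cannot be dispensed with. □

## IV. Examples

This section is not needed for the proof of Theorem 1. It shows that neither term in (10) can be freed from its dependence on $\kappa$. We let $K_0$ depend on the network size, as it must, since $\Psi_i$ has rank at most $K+1$.

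**Proposition 1.** *There are scalar problems on $\Omega=[-3,3]$, with polynomial bases and bounded data, that satisfy (4) uniformly, Assumption 2, and Assumption 1 with $\xi=1/5$ in all the runs below, and that behave as follows.*

*(a) In the first problem, $\eta_i=0$ for $N_v\ge2$. Yet for every integer $q\ge3$ there is an offset with $\bar\delta\le2\cdot3^{-q}$ such that $\hat V_i(3)-V^\star(3)=1$ for all $i$, all $N_v\ge q$ and all $N_u\ge1$.*

*(b) In the second problem, $\delta\equiv0$. Yet $|\hat\mu_{i+1}(3)-\mu^\star(3)|=2$ for all $i$, all $N_v\ge2$ and all $N_u\ge1$.*

*In each case, the thresholds asserted in [1, Theorem 1] do not exist for $x=3$ and $\epsilon<1$.*

*Proof. Plant.* Take $\dot x=h(x)x+u$, $Q=x^2$, $R=T=1$ and $\mu_0=-x$, where $h\le0$ is smooth and vanishes on $[-2,2]$. Writing $\mu_i=-(h+z_i)x$ turns (3) into
$$z_{i+1}=\frac12\Big(z_i+\frac{1+h^2}{z_i}\Big),\qquad z_0=1-h.$$
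This is Heron's iteration, and it converges to $\sqrt{1+h^2}$ uniformly on $\Omega$. The Hamilton–Jacobi–Bellman equation gives $\mu^\star=-(h+\sqrt{1+h^2})x$. Since $V_i'=-2\mu_{i+1}$, property (4) holds uniformly.

*Data.* Let $(y_j)$ be equidistributed in $(0,1)$. For each $y=y_j$ in turn, record two windows:

- a rest window, on which $x\equiv y$ and $u\equiv0$;
- a decay window, with $x(t_k+\sigma)=ye^{-\sigma}$ and $u=-x$ for $-\tfrac12\le\sigma\le1$.

Join these pieces by cubic Hermite arcs of unit duration. Then $|x|\le\frac{31}{27}\sqrt e<2$, so $u=\dot x$, and this input is bounded and Lipschitz.

Fix $q\ge3$ and $\theta\in\{0,3^{-q}\}$. Let the offset vanish outside the decay windows, and on a decay window let it equal the constant $d=d(y)$ given by
$$e^{d}=1+\theta\,\frac{1-e^{-q}}{1-e^{-2}}\,y^{q-2}. \tag{14}$$
Then $0\le d\le e^d-1\le2\theta\le2/27$, and $\bar u=-e^dx$ on that window.

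*Residuals.* Suppose that $\hat\mu_i=-x$, and define
$$Aa(y)=2ya(y),\qquad Dv(y)=v(y/e)-v(y),\qquad Ba(y)=(1-e^{d(y)})\int_0^1Aa(ye^{-\sigma})\,\mathrm d\sigma.$$
The residuals of $(v,a)$ on the rest and decay windows are, respectively,
$$Aa(y)+2y^2\qquad\text{and}\qquad Dv(y)+Ba(y)+(1-e^{-2})y^2.$$
By (14), both vanish for
$$(v,a)=(x^2+\theta x^q,\ -x). \tag{15}$$

*Excitation.* Let $\|\cdot\|_2$ be the norm of $L^2(0,1)$. Both $\|Dv\|_2$ and $\|Aa\|_2$ are inner-product norms on the polynomials that vanish at $0$. Orthonormalize $x,x^2,\dots$ in the first norm to obtain $\phi^v$, and in the second to obtain $\phi^u$. A change of variables gives
$$\|Ba\|_2\le\tfrac2{27}\Big(\int_0^1e^{\sigma/2}\,\mathrm d\sigma\Big)\|Aa\|_2\le\tfrac12\|Aa\|_2.$$
For $p_W=(v,a)$, equidistribution and the inequality $\|Dv+Ba\|_2^2\ge\frac12\|Dv\|_2^2-\|Ba\|_2^2$ yield
$$\lim_{K\to\infty}\tfrac1K\|\Psi_iW\|^2=\tfrac12\|Aa\|_2^2+\tfrac12\|Dv+Ba\|_2^2\ge\tfrac14\big(\|Aa\|_2^2+\|Dv\|_2^2\big)=\tfrac14\|W\|^2.$$
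Thus the inequality in Assumption 1 holds at step $i$ with $\xi=1/5$ for all large $K$.

*Iterates.* If the networks contain (15), that pair is therefore the unique least-squares solution. In particular $\hat\mu_{i+1}=-x$, so the next regression is the same one. By induction from $\hat\mu_0=-x$, every $\hat p_i$ equals (15).

For (a), take $h\equiv0$ and $\theta=3^{-q}$. Then $V_i=V^\star=x^2$ and $\hat V_i(3)=10$. For (b), take $\theta=0$ and $h(3)=-4/3$. Then $\mu^\star(3)=-1$ and $\hat\mu_{i+1}(3)=-3$. ■

## V. Conclusion

The clock offset, the approximation error and the error inherited from the previous iteration all perturb the same finite-window identity, and least squares amplifies the resulting residual by at most $\kappa$. When exact PI converges and the data are bounded and exciting, with a Lipschitz input, this proves the robustness guarantee of [1] under condition (10). The examples show that some dependence on $\kappa$ is unavoidable. We do not know whether the exponent $i^\star+1$ can be lowered.

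## References

[1] F. Fotiadis, A. Kanellopoulos, K. G. Vamvoudakis, and J. Hugues, "Impact of sensor and actuator clock offsets on reinforcement learning," in *Proc. American Control Conference*, 2022.

[2] G. N. Saridis and C.-S. G. Lee, "An approximation theory of optimal control for trainable manipulators," *IEEE Transactions on Systems, Man, and Cybernetics*, vol. 9, no. 3, pp. 152–159, 1979.

[3] R. W. Beard, G. N. Saridis, and J. T. Wen, "Galerkin approximations of the generalized Hamilton-Jacobi-Bellman equation," *Automatica*, vol. 33, no. 12, pp. 2159–2177, 1997.

[4] M. Abu-Khalaf and F. L. Lewis, "Nearly optimal control laws for nonlinear systems with saturating actuators using a neural network HJB approach," *Automatica*, vol. 41, no. 5, pp. 779–791, 2005.

[5] Y. Meng, R. Zhou, A. Mukherjee, M. Fitzsimmons, C. Song, and J. Liu, "Physics-informed neural network policy iteration: Algorithms, convergence, and verification," arXiv:2402.10119, 2024.

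[6] T. Ehring, B. Azmi, and B. Haasdonk, "On the convergence of the policy iteration for infinite-horizon nonlinear optimal control problems," arXiv:2507.09994, 2025.

[7] Y. Jiang and Z.-P. Jiang, "Robust adaptive dynamic programming and feedback stabilization of nonlinear systems," *IEEE Transactions on Neural Networks and Learning Systems*, vol. 25, no. 5, pp. 882–893, 2014.

[8] Y. Jiang and Z.-P. Jiang, "Robust adaptive dynamic programming for optimal nonlinear control design," arXiv:1303.2247, 2013.

[9] F. Fotiadis, A. Kanellopoulos, K. G. Vamvoudakis, and J. Hugues, "On the effect of clock offsets and quantization on learning-based adversarial games," *Automatica*, 2024.

[10] B. Pang, T. Bian, and Z.-P. Jiang, "Robust policy iteration for continuous-time linear quadratic regulation," arXiv:2005.09528, 2020.

[11] C. Yao and Y. Zhu, "Continuous-time LQR from a single discrete-time off-policy batch," arXiv:2611.29725, 2026.

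[12] J.-P. Calvi and N. Levenberg, "Uniform approximation by discrete least squares polynomials," *Journal of Approximation Theory*, vol. 152, pp. 82–100, 2008.
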